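# What the Lagrangian Kernel Learns: Its Exact RKHS and the Minimax Rates for Identifying Lagrangian Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the reproducing kernel Hilbert space of the vector-valued Lagrangian kernel. Cheng and Huang showed that this space contains the inverse dynamics whenever the underlying scalar space contains the Lagrangian. For Sobolev kernels of order $s$, we give a necessary and sufficient condition on the dynamics alone, together with an equivalent norm. Under the Helmholtz conditions, $s-1/4$ derivatives guarantee membership for freely rotating joints, and $s$ derivatives guarantee it for two or more joints confined to a box. Neither number can be lowered. We then find the minimax rate for learning the Lagrangian of an $N$-degree-of-freedom system from $M$ noisy force measurements. Modulo null Lagrangians, the mean square error has exact order $M^{-2s/(2s+\kappa)}$ with $\kappa=\max\{N-1/2,\,2N-4\}$, so the regime changes between three and four degrees of freedom. The result allows unknown friction and dependent samples.**

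***Index Terms*—Helmholtz Conditions, Lagrangian Systems, Minimax Rate, System Identification, Vector-Valued Reproducing Kernel Hilbert Space.**

## I. Introduction

GENERALIZED forces in a Lagrangian system all derive from one scalar function, and a learning model can exploit this fact. Cheng and Huang [1] did so by applying the Euler-Lagrange operator to a scalar kernel. Their main result [1, Theorem 1] states that the resulting vector-valued reproducing kernel Hilbert space (RKHS) contains the inverse dynamics, provided that the scalar RKHS contains the Lagrangian. This hypothesis concerns a function that is never measured, and it does not tell which force laws the model represents. Their convergence theorem has no rate and does not concern the Lagrangian itself.

Later work has refined the kernels [2, 3] and extended them to discrete mechanics [4]. Offen [5] proved convergence, with rates for the equations of motion, from noiseless unforced motions. Hu, Ortega, and Yin [6] bounded the error of learning a Hamiltonian from its noisy gradient under a source condition. Physics-informed regression [7] treats constant-coefficient operators and also observes the unknown function directly. The general theory [8, 9] gives optimal rates under spectral assumptions, in norms defined by the kernel's covariance operator. Exact descriptions of the RKHS are known for curl-free and divergence-free kernels [10, 11]. The Euler-Lagrange operator, however, has variable coefficients and is not elliptic. To our knowledge, neither its RKHS nor the minimax rate for the Lagrangian from force data has been determined.

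We settle both questions for Sobolev kernels, such as the Matérn kernels, and for every number of degrees of freedom (DOF). Both answers rest on one observation: at each spatial frequency there is a single velocity profile, a rounded kink, that generates exceptionally little force.

Several classical ideas are used. The Helmholtz conditions characterize smooth Euler-Lagrange expressions [12], and we integrate them with the operators of Costabel and McIntosh [13]. One of these conditions is a kinetic transport equation, and the exponent $1/4$ is that of the velocity averaging lemma of DiPerna and Lions [14]. We prove directly the sharper form needed here. Our example for joint limits is a smoothed version of Busemann's integral construction of projectively flat metrics [15]. The analysis of ridge regression follows [8], with the blocking method of [16].

Section II identifies the RKHS. Section III derives the minimax rates, Section IV discusses their meaning and limits, and Section V concludes. The longer proofs are in the appendices.

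## II. The Reproducing Kernel Hilbert Space of the Lagrangian Kernel

### A. Sobolev Spaces

Write $v=\dot q$, $a=\ddot q$, and $x=(q,v,a)$. The configuration space $Q$ is either the torus $\mathbb T^N=\mathbb R^N/\mathbb Z^N$ (freely rotating joints) or a bounded open convex subset of $\mathbb R^N$ (joint limits). Velocities range over a bounded open convex set $V\subset\mathbb R^N$ containing $0$, and accelerations over a ball. Put $X=Q\times V$.

For real $p$, the Sobolev space $H^p$ of a domain consists of restrictions from the whole space. The norm of $H^{p,u}=H^p(Q)\otimes H^u(V)$ is $\|\cdot\|_{p,u}$. An unmarked norm is the $L^2$ or operator norm, and $\|\cdot\|_{HS}$ is the Hilbert-Schmidt norm. Constants in $\lesssim$ and $\asymp$ depend only on the domains, the Sobolev indices, the kernels, and the sampling model.

We use the following standard facts [17–19].

- For $p\ge0$, $H^p(X)=H^{p,0}\cap H^{0,p}$, and Sobolev norms obey the interpolation inequality.
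- On our domains, in dimension $d$, the embedding $H^{p+u}\subset H^u$ with $p>0$ has singular values $\sigma_j\lesssim j^{-p/d}$.
- Piecewise polynomials of degree at most $p$ on a grid of mesh $h$ approximate the unit ball of $H^p$ within $O(h^p)$ in $L^2$.
- The Poincaré constant of a convex set is at most its diameter.

**Proposition 1** ([13, Corollary 3.4 and Proposition 4.1])

*On a bounded open convex set there are linear operators $\mathcal P$ from $k$-forms to $(k-1)$-forms, bounded from $H^p$ to $H^{p+1}$ for every real $p$, such that $d\mathcal Pw=w$ whenever $dw=0$.*

On $\mathbb T^N$, Fourier series give the same statement for closed forms of mean zero.

### B. Lagrangian Systems: An Exact Description of the Space

The inverse dynamics of a Lagrangian $L(q,v)$ is

$$TL=(\nabla_v^2L)\,a+BL,\qquad BL=(v\cdot\nabla_q)\nabla_vL-\nabla_qL. \tag{1}$$

We identify a force law $\tau=A(q,v)a+b(q,v)$ with the pair $(A,b)$ on $X$. We call $L$ *null* if $TL=0$.

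Let $\mathcal H_L$ be a scalar RKHS with kernel $k_L$, continuously embedded in $C^2(\overline X)$. Applying $T$ to both arguments of $k_L$ gives the vector-valued Lagrangian kernel of [1]. By the feature-map description of an RKHS [20], its space is

$$\mathcal H_{vT}=T\mathcal H_L,\qquad \|\tau\|_{vT}=\min\{\|L\|_{\mathcal H_L}:TL=\tau\}. \tag{2}$$

Our aim is to eliminate $L$ from (2).

**Definition 1**

*$\mathcal F$ is the closed subspace of pairs $(A,b)\in L^2(X)$ that satisfy, as distributions, the Helmholtz conditions*

$$A_{ij}=A_{ji},\qquad \partial_{v_k}A_{ij}=\partial_{v_j}A_{ik}, \tag{3}$$

$$\partial_{v_j}b_i+\partial_{v_i}b_j=2\,v\cdot\nabla_qA_{ij}, \tag{4}$$

$$\partial_{q_j}b_i-\partial_{q_i}b_j=\tfrac12\,v\cdot\nabla_q(\partial_{v_j}b_i-\partial_{v_i}b_j), \tag{5}$$

*and, if $Q=\mathbb T^N$, also $\int b\,dq=0$.*

Differentiating (1) shows that $TL$ satisfies these conditions for every distribution $L$. To reverse the implication, we introduce three operators.

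First, let $\Pi$ be a projection onto the affine functions of $v$ whose coefficient functionals are given by functions in $C_c^\infty(V)$. It is bounded between any two spaces $H^u(V)$.

Second, apply $\mathcal P$ in $v$ to each row of $A$, apply $\mathcal P$ to the resulting vector, and then apply $I-\Pi$. This defines $W:H^{u-2}(V)\to H^u(V)$. Under (3), both the rows and the resulting vector are closed. Hence

$$\nabla_v^2WA=A\ \text{ under (3)},\qquad W\nabla_v^2=I-\Pi. \tag{6}$$

Third, for a vector field $w$ on $X$, write $\Pi w=c(q)+\Omega(q)v$. Applying $\mathcal P$ in $q$ to $c$ and to the skew part of $\Omega$ gives a function $\alpha_0$ and a vector $\alpha$. With the appropriate sign, they solve $\nabla\alpha_0=c$ and $\partial_j\alpha_i-\partial_i\alpha_j=\Omega_{ij}$ whenever $c$ and $\Omega$ are closed forms (of mean zero, on the torus). Set $Gw=\alpha\cdot v-\alpha_0$. Then $G:H^{p-1,-1}\to H^{p,u}$ is bounded for all $p,u$.

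**Proposition 2**

*The operator $\Lambda(A,b)=WA+G(b-BWA)$ satisfies $T\Lambda\tau=\tau$ for every $\tau\in\mathcal F$. For $p,u\ge0$,*

$$\|\Lambda\tau\|_{p,u}\lesssim\|A\|_{p,u-2}+\|b\|_{p-1,-1}. \tag{7}$$

*Proof:* See Appendix A. □

The next proposition isolates the profile that the forces control poorly.

**Proposition 3**

*Let $Q=\mathbb T^N$, $0\ne\xi\in2\pi\mathbb Z^N$, and $t=\xi\cdot v/|\xi|$. For $\ell\in H^2(V)$ and $\tau=T(e^{i\xi\cdot q}\ell)$, there are scalars $c_1,c_2$ with*

$$\big\|\ell-c_1t-c_2|t|\big\|\lesssim|\xi|^{-1}\|\tau\|,\qquad |c_2|\lesssim|\xi|^{-1/4}\|\tau\|. \tag{8}$$

*Proof:* See Appendix A. □

We can now state the main result.

**Theorem 1**

*1. For every $\mathcal H_L$ as above, $\mathcal H_{vT}\subset\mathcal F$. If $\mathcal H_L$ is dense in $H^2(X)$, the $L^2$ closure of $\mathcal H_{vT}$ is exactly $\mathcal F$. Every $\tau\in\mathcal F$ has the Lagrangian $\Lambda\tau$, with $\|\Lambda\tau\|_{0,2}\lesssim\|\tau\|$ and, on the torus, $\|\Lambda\tau\|_{1/4,0}\lesssim\|\tau\|$.*

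*Suppose further that $\mathcal H_L=H^s(X)$ with equivalent norms, where $s>N+2$ is real.*

*2. A force law $\tau$ belongs to $\mathcal H_{vT}$ if and only if $\tau=(A,b)\in\mathcal F$ and the right side of (9) is finite. In that case,*

$$\|\tau\|_{vT}\asymp\|A\|_{0,s-2}+\|A\|_{s,-2}+\|b\|_{s-1,-1}. \tag{9}$$

*3. For every $Q$, $\mathcal F\cap H^s(X)\subset\mathcal H_{vT}$. Moreover, for $p\ge0$,*

$$\mathcal H_{vT}\subset H^p(X)\iff p\le s-2, \tag{10}$$

$$\mathcal F\cap H^p(X)\subset\mathcal H_{vT}\iff
\begin{cases}p\ge s-\tfrac14,& Q=\mathbb T^N,\\ p\ge s,& Q=(0,1)^N,\ N\ge2.\end{cases} \tag{11}$$

*Proof:* On the torus, apply (8) to each Fourier coefficient $\ell$ of $\Lambda\tau$. Since $\|\nabla^2\ell\|_{H^{-2}}\lesssim\|\ell-c_1t\|$, and the zero frequency is trivial, summation gives

$$\|A\|_{p+1/4,-2}\lesssim\|\tau\|_{p,0},\qquad\tau\in\mathcal F,\ p\ge0. \tag{12}$$

*Part 1.* The inclusion was noted after Definition 1, and the estimates follow from (7) and (12). For density, let $\tau\in\mathcal F$ and $L=\Lambda\tau\in H^{0,2}$. Mollification in $q$ commutes with $T$, so on the torus it yields $L_n\in H^2(X)$ with $TL_n\to\tau$.

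For convex $Q$, assume $0\in Q$ and first replace $L$ by $L(\lambda q,v)$ with $\lambda<1$. This function is defined for $q$ in a neighborhood of $\overline Q$, so it can be mollified. Its dynamics $(A(\lambda q,v),\lambda b(\lambda q,v))$ tends to $\tau$ as $\lambda\to1$. In both cases, density follows because $T:H^2(X)\to L^2$ is bounded.

*Part 2.* If $\tau=TL$, then (1) bounds each term in (9) by a multiple of $\|L\|_{H^s}$. Conversely, (7) with $(p,u)=(s,0)$ and $(0,s)$ bounds $\|\Lambda\tau\|_{H^s}$ by a multiple of the right side of (9). Now use (2) and $T\Lambda\tau=\tau$.

*Part 3.* The inclusions follow from (1), (9), and (12). If $p>s-2$, take $L=\ell(v)$ with $\ell\in H^s\setminus H^{p+2}$. Then $\nabla^2\ell\notin H^p$ by (6), which proves (10).

It remains to prove necessity in (11). Fix $0\le\varphi\in C_c^\infty(V)$ equal to one near $0$, and set $\bar A(q)=\int\varphi\operatorname{tr}A\,dv$. If the inclusion holds, the closed graph theorem and (9) give

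$$\|\bar A\|_{H^s(Q)}\lesssim\|\tau\|_{H^p(X)},\qquad\tau\in\mathcal F\cap H^p(X). \tag{13}$$

For $0<\epsilon\le1$, define $\rho_\epsilon(t)=(t^2+\epsilon^2)^{1/2}$ and $\eta_\epsilon=t\rho_\epsilon'-\rho_\epsilon$. Then $\rho_\epsilon''=\epsilon^2/\rho_\epsilon^3$ and $\eta_\epsilon=-\epsilon^2/\rho_\epsilon$, so

$$\int_{\mathbb R}\rho_\epsilon''=2,\qquad\int_{\mathbb R}(\rho_\epsilon'')^2\asymp\epsilon^{-1},\qquad\int_{\mathbb R}\eta_\epsilon^2\asymp\epsilon^3,\qquad|\eta_\epsilon|\le\epsilon. \tag{14}$$

The $n$th derivatives of $\rho_\epsilon''$ and $\eta_\epsilon$ are bounded pointwise by multiples of $\epsilon^{-n}\rho_\epsilon''$ and $\epsilon^{-n}|\eta_\epsilon|$. For a unit vector $\omega$, we have $\int\varphi\,\rho_\epsilon''(\omega\cdot v)\,dv\asymp1$ and

$$T\big[\phi(\omega\cdot q)\rho_\epsilon(\omega\cdot v)\big]=\big(\phi\,\rho_\epsilon''\,\omega\omega^T,\ \phi'\eta_\epsilon\,\omega\big). \tag{15}$$

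On the torus, take $L=\cos(Rq_1)\rho_\epsilon(v_1)$ with $R\in2\pi\mathbb N$ and $\epsilon=R^{-1/2}$. By (14) and (15), $\|TL\|_{H^p}\lesssim R^{p+1/4}$ for integer $p$, and hence for all $p\ge0$. Since $\|\bar A\|_{H^s}\asymp R^s$, (13) forces $p\ge s-1/4$.

On the cube, let $\omega_\theta=(\cos\theta,\sin\theta,0,\dots,0)$. Choose a smooth $\phi\ge0$ equal to one on $[0,1]$ and to zero on $[2,\infty)$. For small $h>0$, take

$$L=\int_{\pi/6}^{\pi/3}\phi(\omega_\theta\cdot q/h)\,\rho_h(\omega_\theta\cdot v)\,d\theta .$$

In $Q$, it vanishes unless $q_1+q_2<4h$. The function $\rho_h''$ is even, decreases in $|t|$, is at most $1/h$, and has integral $2$. Therefore

$$\int_0^{2\pi}\rho_h''(\omega_\theta\cdot v)\,d\theta\lesssim\big(h+|(v_1,v_2)|\big)^{-1}.$$

By (14) and (15), the derivatives of order $n$ of $(A,b)$ are bounded by a multiple of $h^{-n}(h+|(v_1,v_2)|)^{-1}$. Integration and interpolation give $\|TL\|_{H^p}\lesssim h^{1-p}\sqrt{\log(1/h)}$.

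On the other hand, $\bar A\gtrsim1$ where $q_1+q_2<h$, so $\|\bar A\|\gtrsim h$. On $\{q_1<4h\}$, $\bar A$ equals up to sign its forward difference in $q_1$ of order $\lceil s\rceil$ and step $4h$. Hence $\|\bar A\|\lesssim h^s\|\bar A\|_{H^s}$. Now (13) gives $h^{1-s}\lesssim h^{1-p}\sqrt{\log(1/h)}$, so $p\ge s$. □

### C. Interpretation

The density hypothesis in Part 1 holds for smooth translation-invariant kernels with positive Fourier transform. It thus covers the Gaussian kernel of [1] on convex $Q$, and its trigonometric version on the torus. These kernels approximate in $L^2$ precisely the force laws in $\mathcal F$.

For curl-free kernels, a potential is always one derivative smoother than its field. By (10) and (11), no such rule holds here: on the torus and on the cube with $N\ge2$, $\mathcal H_{vT}$ differs from $\mathcal F\cap H^p$ for every $p$. In (8), the profile $t$ is a total time derivative and generates no force. The profile $|t|$ generates force only where $t$ changes sign, which limits the gain in $q$ to a quarter of a derivative. Superposing such profiles in a corner of the cube removes the gain entirely.

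## III. Application to Identifying the Lagrangian of a Robot

### A. Ridge Regression with Friction

Let $\mathcal H_L=H^s(X)$ with $s>N+2$. We observe

$$y_i=TL(x_i)+f(q_i,v_i)+\varepsilon_i,\qquad i=1,\dots,M, \tag{16}$$

under the following assumptions.

1. The inputs form a stationary sequence with marginal $\mu$, and its law does not depend on $(L,f)$. Its $\beta$-mixing coefficients $\beta_k$ decay exponentially. Here $\beta_k$ is the total variation distance between the joint law of $((x_i)_{i\le0},(x_i)_{i\ge k})$ and the product of the two laws.
2. Under $\mu$, $(q,v)$ has a density on $X$ bounded above and away from zero, and $\operatorname{Cov}(a\mid q,v)\succeq cI$ for some $c>0$.
3. The $\varepsilon_i$ are independent $\mathcal N(0,\nu^2I)$ with $\nu>0$, and are independent of the inputs.
4. The friction $f$ lies in a finite-dimensional Hilbert space $\mathcal H_{fri}$ of bounded maps, and $(0,f)\notin\mathcal F$ for $f\ne0$.

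Assumption 4 says that friction cannot be mistaken for a Lagrangian force. On the torus, the mean-zero condition ensures it for friction depending only on $v$, including the model in [1]. For convex $Q$, (4) ensures it for odd jointwise friction $f_n(v_n)$.

Conditioning on $(q,v)$ and using Assumption 2 gives

$$\|Aa+b\|_{L^2(\mu)}\asymp\|(A,b)\|. \tag{17}$$

The semi-parametric estimator of [1] is $\hat\tau_\gamma=T\tilde L$, where $(\tilde L,\tilde f)$ minimizes

$$\frac1M\sum_{i=1}^M|y_i-TL(x_i)-f(q_i,v_i)|^2+\gamma\big(\|L\|_{\mathcal H_L}^2+\|f\|_{\mathcal H_{fri}}^2\big). \tag{18}$$

To recover the Lagrangian from $\hat\tau_\gamma$, we use a truncation of $\Lambda$ that transmits little noise. Put

$$\kappa=\max\{N-\tfrac12,\ 2N-4\}=\begin{cases}N-\tfrac12,&N\le3,\\ 2N-4,&N\ge4.\end{cases}$$

**Proposition 4**

*For each $R\in\{2,4,8,\dots\}$ there is a finite-rank operator $\Lambda_R:\mathcal F\to L^2(X)$ with*

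$$\|\Lambda_R\|\lesssim1,\qquad\|(\Lambda_R-\Lambda)TL\|\lesssim R^{-s}\|L\|_{H^s},\qquad\|\Lambda_R\|_{HS}^2\lesssim R^\kappa. \tag{19}$$

*Proof:* See Appendix B. □

### B. Minimax Rates of Convergence

Null Lagrangians cannot be detected from forces, so we measure the error by

$$d_u(L,L')=\inf\{\|L-L'-L_0\|_{H^u(X)}:TL_0=0\}.$$

**Theorem 2**

*Let Assumptions 1–4 hold and $0\le u<s$. Take infima over all estimators and suprema over $\|L\|_{\mathcal H_L}^2+\|f\|_{\mathcal H_{fri}}^2\le1$. As $M\to\infty$,*

$$\inf_{\hat L}\sup_{L,f}\ \mathbb E\,d_u(\hat L,L)^2\asymp M^{-2(s-u)/(2s+\kappa)}, \tag{20}$$

$$\inf_{\hat\tau}\sup_{L,f}\ \mathbb E\|\hat\tau-TL\|_{L^2(\mu)}^2\asymp M^{-(s-2)/(s-2+N)}. \tag{21}$$

*Let $R\asymp M^{1/(2s+\kappa)}$ and $\gamma=R^{-2s}$. Then (20) is attained, for every $u$, by the $L^2$-nearest point to $\Lambda_R\hat\tau_\gamma$ in $\mathcal K=\{\Lambda TL:\|L\|_{\mathcal H_L}\le1\}$. For $u=0$, $\Lambda_R\hat\tau_\gamma$ itself attains it. The rate (21) is attained by $\hat\tau_\gamma$ with $\gamma=M^{-(s-2)/(s-2+N)}$.*

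*Proof:* See Appendix C. □

**Corollary 1**

*The minimax rate for the total force $TL+f$ is also (21). It is attained by $N$ separate ridge regressions, each using one joint's scalar Lagrangian kernel and friction kernel.*

*Proof:* See Appendix C. □

## IV. Discussions

It was suggested in [1] that coupling the joints speeds up convergence, and that the Lagrangian is easier to learn than the dynamics. Theorem 2 quantifies both suggestions.

The rate (21) is that of a function with $s-2$ derivatives in $2N$ variables, although the dynamics has $3N$ arguments. By Corollary 1, the scalar Lagrangian kernels already achieve this reduction. For fixed $N$, coupling can therefore improve the worst-case force error only by a constant factor.

In $L^2$, the Lagrangian is always learned faster than the dynamics. In $H^2$, which also controls the inertia matrix, the two rates agree exactly when $N\ge4$. For $N\le3$, the rounded kinks dominate and the Lagrangian is strictly harder to learn in that norm. The lower bounds use only Lagrangians with uniformly positive definite inertia.

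Some questions remain. The exact norm and the rates are proved for Sobolev kernels, and only Part 1 of Theorem 1 is claimed for Gaussian kernels. For the convex sets not covered by (11), we have not determined the threshold, although (9) and Theorem 2 apply to all of them. We have also not tracked how the constants depend on $N$.

## V. Conclusion

For Sobolev kernels, the RKHS of the vector-valued Lagrangian kernel consists exactly of the Helmholtz force laws with finite norm (9). One weakly observed profile per frequency sets the sharp regularity threshold on the torus. The same profile sets the minimax rate for the Lagrangian up to three DOF. Ridge regression followed by a truncated inverse attains the minimax rate for every number of DOF.

## Appendix A

*Proof of Proposition 2:* The bound (7) follows from the mapping properties of $W$ and $G$, and from the boundedness of $B:H^{p,0}\to H^{p-1,-1}$.

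Let $\tau\in\mathcal F$ and $w=b-BWA$. By (6), $\tau-TWA=(0,w)$, and this pair satisfies (4) and (5). By (4), $\partial_{v_k}\partial_{v_j}w_i$ is skew in $(i,j)$ and symmetric in $(j,k)$, so it vanishes. Thus $w=c(q)+\Omega(q)v$ with $\Omega$ skew. Comparing powers of $v$ in (5) gives

$$\partial_jc_i=\partial_ic_j,\qquad\partial_k\Omega_{ij}+\partial_i\Omega_{jk}+\partial_j\Omega_{ki}=0.$$

Both forms are closed, and on the torus both have mean zero. Therefore

$$(BGw)_i=\partial_i\alpha_0+\sum_j(\partial_j\alpha_i-\partial_i\alpha_j)v_j=w_i .$$

Since $Gw$ is affine in $v$, $TGw=(0,w)$, and so $T\Lambda\tau=\tau$. □

*Proof of Proposition 3:* Put $\omega=\xi/|\xi|$ and $g=t\nabla\ell-\omega\ell$. Then

$$\|\tau\|^2=\|\nabla^2\ell\|^2+|\xi|^2\|g\|^2,\qquad g=t^2\nabla(\ell/t)\ \text{ for }t\ne0. \tag{A.1}$$

Fix $r>0$ such that $V$ contains the ball of radius $2r$ about $0$. We first show that the distance from $\ell$ to $\operatorname{span}\{t,|t|\}$ is $\lesssim\|g\|$. By density, assume $\ell\in C^\infty(\overline V)$.

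On the convex set $V_+=V\cap\{t>0\}$, let $w=\ell/t$. Let $c$ be its mean with weight $t^4$, and put $e=\ell-ct$. Since $\int_{V_+}t^4\gtrsim1$ uniformly in $\omega$,

$$\|te\|_{L^2(V_+)}^2\lesssim\iint_{V_+\times V_+}|w(y)-w(y')|^2\,t(y)^4t(y')^4\,dy\,dy'.$$

At $y_\lambda=(1-\lambda)y+\lambda y'$, we have $t(y)t(y')\le\operatorname{diam}(V)\,t(y_\lambda)$. The integrand is therefore $\lesssim\int_0^1|g(y_\lambda)|^2d\lambda$. Substitute $y_\lambda$ for $y$ when $\lambda\le1/2$, and for $y'$ otherwise. The Jacobian factor is at most $2^N$, so $\|te\|_{L^2(V_+)}\lesssim\|g\|$.

Next, the field $Y=r\omega-v$ points inward on $\partial V_+$. Using $t\nabla e=g+\omega e$, we get

$$0\ge\int_{V_+}\operatorname{div}(t|e|^2Y)=\int_{V_+}\big(3r-(N+3)t\big)|e|^2+2\operatorname{Re}\int_{V_+}\bar e\,Y\cdot g .$$

By the Cauchy-Schwarz inequality, $\|e\|\lesssim\|te\|+\|g\|\lesssim\|g\|$ on $V_+$. The same argument applies to $V\cap\{t<0\}$. Hence, for every $\ell\in H^2(V)$,

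$$\ell=c_1t+c_2|t|+e,\qquad\|e\|\lesssim\|g\|\le|\xi|^{-1}\|\tau\|.$$

To bound $c_2$, consider the cylinder $\{|t|<\epsilon,\ |v-t\omega|<r\}\subset V$ with $\epsilon\le r$. On each segment parallel to $\omega$, the $L^2$ distance from $|t|$ to the affine functions is a fixed positive multiple of $\epsilon^{3/2}$. The corresponding distance for $\ell$ is $\lesssim\epsilon^2\|\partial_t^2\ell\|$. Squaring and integrating over the cross-section gives

$$|c_2|^2\epsilon^3\lesssim\epsilon^4\|\nabla^2\ell\|^2+\|g\|^2 .$$

Take $\epsilon=r|\xi|^{-1/2}$ and use (A.1). □

## Appendix B

*Proof of Proposition 4:* Let $P_q$ and $P_v$ be the orthogonal projections of $L^2(Q)$ and $L^2(V)$ onto piecewise polynomials of degree at most $s$, on the dyadic grid of mesh $1/R$. Their ranks are $O(R^N)$. The operator $J=I-GB$ is bounded on $L^2(X)$, and $\Lambda\tau=JWA+Gb$. Define

$$\Lambda_R\tau=JP_qP_vWA+P_qGb. \tag{B.1}$$

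The first bound in (19) is immediate. For $\tau=TL$, both $\|WA\|_{H^s}=\|(I-\Pi)L\|_{H^s}$ and $\|Gb\|_{s,0}$ are $\lesssim\|L\|_{H^s}$. This gives the second bound.

The operator $G$ maps $L^2$ boundedly to affine functions of $v$ with coefficients in $H^1(Q)$. Hence

$$\|P_qG\|_{HS}^2\lesssim\sum_{j\lesssim R^N}j^{-2/N}\lesssim R^{N-1/2}.$$

It remains to bound the Hilbert-Schmidt norm of $\tau\mapsto P_qP_vWA$ on $\mathcal F$. We complexify all spaces.

*Step 1: One frequency.* On the torus, $\mathcal F$ is the orthogonal sum of its subspaces $\mathcal F_\xi$ of frequency $\xi$. By Proposition 2, each $\tau\in\mathcal F_\xi$ equals $T(e^{i\xi\cdot q}\ell)$ for some $\ell\in H^2(V)$. Then $WA=e^{i\xi\cdot q}Z_\xi\tau$, where $Z_\xi\tau=(I-\Pi)\ell$.

By (8), $Z_\xi\tau$ lies within $O(|\xi|^{-1}\|\tau\|)$ of the line spanned by $(I-\Pi)|t|$. Also, $Z_\xi$ is uniformly bounded into $H^2(V)$. Put $\langle\xi\rangle=\max(1,|\xi|)$. These facts and the bound on $c_2$ show that the singular values of $Z_\xi:\mathcal F_\xi\to L^2(V)$ satisfy

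$$\sigma_1^2\lesssim\langle\xi\rangle^{-1/2},\qquad\sigma_j^2\lesssim\min\{\langle\xi\rangle^{-2},j^{-4/N}\}\quad(j\ge2). \tag{B.2}$$

We claim that

$$\|P_vZ_\xi\|_{HS}^2\le\sum_{j\le\operatorname{rank}P_v}\sigma_j^2\lesssim R^{\kappa-N}\big(1+(R/\langle\xi\rangle)^{1/2}\big). \tag{B.3}$$

For $N\le3$, (B.2) bounds the sum by a multiple of $\langle\xi\rangle^{-1/2}+\langle\xi\rangle^{N/2-2}\lesssim\langle\xi\rangle^{-1/2}$. For $N\ge5$, it bounds the sum by a multiple of $R^{N-4}$. For $N=4$ and $\xi=0$, it gives $O(\log R)$. Each of these implies (B.3).

For $N=4$ and $\xi\ne0$, a finer estimate is needed. Let $|\xi|^{1/2}\le K\le|\xi|$ and $\delta=(K/|\xi|)^{1/2}\in[1/K,1]$. Cut $V$ into convex cells by a grid of mesh $1/K$.

On a cell where $|t|\ge\delta$ throughout, $\max|t|\le3\min|t|$. By (A.1) and the Poincaré inequality for $\ell/t$, the function $\ell$ is within $O((K\delta)^{-1}\|g\|_{L^2(\text{cell})})$ of a multiple of $t$.

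The other cells lie in $\{|t|\le3\delta\}$, so there are $O(\delta K^4)$ of them. Divide each into $O(1/\delta)$ convex cells of diameter $O(\delta^{1/4}/K)$. On each of these, $\ell$ is within $O(\delta^{1/2}K^{-2}\|\nabla^2\ell\|_{L^2(\text{cell})})$ of an affine function.

Since $\|g\|\le\|\tau\|/|\xi|$ and $(K\delta|\xi|)^{-1}=\delta K^{-2}$, the function $\ell$ is within $O(\delta^{1/2}K^{-2}\|\tau\|)$ of a space of dimension $O(K^4)$ that does not depend on $\ell$. Applying $I-\Pi$ gives, for a fixed constant $C$,

$$\sigma_j^2\lesssim j^{-7/8}|\xi|^{-1/2},\qquad C|\xi|^2\le j\le C|\xi|^4 .$$

These terms sum to $O(1)$. By (B.2), so do the earlier terms, and the later ones contribute $O(1+\log_+(R/|\xi|))$. This proves (B.3).

*Step 2: The torus.* Let $1/R\le h\le1$, and let $P$ be any orthogonal projection of $L^2(\mathbb T^N)$ of rank $O((hR)^N)$. The numbers $p_\xi=\|Pe^{i\xi\cdot q}\|^2$ lie in $[0,1]$ and sum to the rank. Using (B.3) and splitting the sum at $|\xi|=hR$, we obtain

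$$\|\tau\mapsto PP_vWA\|_{HS}^2=\sum_\xi p_\xi\|P_vZ_\xi\|_{HS}^2\lesssim h^{N-1/2}R^\kappa. \tag{B.4}$$

Taking $P=P_q$ and $h=1$ settles the torus.

*Step 3: Convex $Q$.* Consider the dyadic cubes $D$ of side $h\in[1/R,1]$ whose concentric open triple $3D$ lies in $Q$, and keep the maximal ones. They are disjoint unions of grid cells. Those of side $h<1$ lie within $O(h)$ of $\partial Q$, so there are $O(h^{1-N})$ of each side $h$. The uncovered grid cells lie within $O(1/R)$ of $\partial Q$, so there are $O(R^{N-1})$ of them. The squared Hilbert-Schmidt norm is the sum of the contributions obtained by restricting the output to these pieces.

An uncovered cell carries a polynomial space of bounded dimension. Its contribution is at most a multiple of

$$\|P_vW\|_{HS}^2\lesssim\sum_{j\lesssim R^N}j^{-4/N}\lesssim R^{\kappa-N+1/2},$$

where $P_vW$ acts on $L^2(V)$. All such cells together contribute $O(R^{\kappa-1/2})$.

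For a maximal cube $D$, map $3D$ onto $(0,1)^N$ by $q=q_0+3hq'$. The pair $\tau'=(A',b')=(3h)^{N/2}(A,3hb)$ satisfies (3)–(5) there, and $\|\tau'\|\le3\|\tau\|$. Proposition 2 on the unit cube gives $L'$, linear in $\tau$, with $TL'=\tau'$ and $\|L'\|_{0,2}\lesssim\|\tau\|$.

Fix $\chi\in C_c^\infty((0,1)^N)$ equal to one on the image of $D$, and regard $\chi L'$ as periodic. Then

$$T(\chi L')=\big(\chi A',\ \chi b'+(v\cdot\nabla\chi)\nabla_vL'-L'\nabla\chi\big).$$

This defines a linear map from $\mathcal F$ into the corresponding space on the torus, bounded uniformly in $D$. Its first component agrees with $A'$ on the image of $D$, and $W$ acts only in $v$. Therefore (B.4), with $P$ the rescaled part of $P_q$ on $D$, bounds the contribution of $D$ by $O(h^{N-1/2}R^\kappa)$. Summing over the cubes and over dyadic $h$ gives $\sum_h O(h^{1/2}R^\kappa)=O(R^\kappa)$. □

## Appendix C

*Proof of Theorem 2:* Let $\mathcal H=\mathcal H_L\oplus\mathcal H_{fri}$, $S_x(L,f)=TL(x)+f(q,v)$, and $U(L,f)=TL\in\mathcal F$. The operators $S_x$ are uniformly bounded because $s>N+2$. Put

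$$\Sigma=\mathbb E\,S_x^*S_x,\qquad\hat\Sigma=\frac1M\sum_iS_{x_i}^*S_{x_i}.$$

The closed space $\mathcal F$ meets the finite-dimensional friction space only in zero, so the angle between them is positive. With (17), this gives

$$\|Uz\|^2\lesssim\langle\Sigma z,z\rangle,\qquad z\in\mathcal H. \tag{C.1}$$

Also, $\langle\Sigma z,z\rangle\lesssim\|L\|_{H^2}^2+\|f\|_{\mathcal H_{fri}}^2$ for $z=(L,f)$. The eigenvalues of $\Sigma$ are thus $O(j^{-(s-2)/N})$, and

$$\operatorname{tr}\Sigma(\Sigma+\gamma)^{-1}\lesssim\gamma^{-N/(s-2)}. \tag{C.2}$$

*Step 1: Concentration.* Let $\gamma\asymp M^{-\theta}$ with $0<\theta<1$, as holds for both choices in the theorem. We show that, with probability $1-O(M^{-3})$,

$$\hat\Sigma+\gamma\succeq\tfrac12(\Sigma+\gamma). \tag{C.3}$$

We use the following inequality [21, Theorem 7.7.1]. Let $Y_i$ be independent centered Hermitian matrices with $Y_i\preceq\lambda I$ and $\sum\mathbb EY_i^2\preceq\Gamma$. Then, for $y\ge\|\Gamma\|^{1/2}+\lambda/3$,

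$$\Pr\Big\{\lambda_{\max}\Big(\sum Y_i\Big)\ge y\Big\}\le\frac{4\operatorname{tr}\Gamma}{\|\Gamma\|}\exp\Big(\frac{-y^2/2}{\|\Gamma\|+\lambda y/3}\Big).$$

Let $\Phi_x=(\Sigma+\gamma)^{-1/2}S_x^*S_x(\Sigma+\gamma)^{-1/2}$, so that $0\preceq\Phi_x\preceq(C/\gamma)I$ and $\mathbb E\Phi\preceq I$. For $n$ independent inputs, take

$$Y_i=(\mathbb E\Phi-\Phi_{x_i})/n,\qquad\lambda=1/n,\qquad\Gamma=C\,\mathbb E\Phi/(\gamma n),\qquad y=1/2.$$

Apply the inequality on the span of the leading eigenvectors of $\Sigma$, and let their number tend to infinity. For large $\gamma n$, the analogue of (C.3) fails with probability $\lesssim\gamma^{-1}e^{-c\gamma n}$.

For dependent inputs, split the indices into residue classes modulo $k=\lceil\log^2M\rceil$. By induction, the law of a class of size $n$ is within $n\beta_k$ of $\mu^{\otimes n}$ in total variation. If (C.3) holds for every class, it holds for their weighted average $\hat\Sigma$. The failure probability is therefore $\lesssim k\gamma^{-1}e^{-c\gamma\lfloor M/k\rfloor}+M\beta_k=O(M^{-3})$.

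*Step 2: Upper bounds.* For the true pair $z$, the error of the minimizer of (18) is

$$-\gamma(\hat\Sigma+\gamma)^{-1}z+(\hat\Sigma+\gamma)^{-1}\frac1M\sum_iS_{x_i}^*\varepsilon_i .$$

On the event (C.3), the first term $e$ satisfies

$$\langle\Sigma e,e\rangle\le2\gamma^2\langle(\hat\Sigma+\gamma)^{-1}z,z\rangle\le2\gamma.$$

On the same event, given the inputs, the second term is centered with covariance

$$\frac{\nu^2}M(\hat\Sigma+\gamma)^{-1}\hat\Sigma(\hat\Sigma+\gamma)^{-1}\preceq\frac{2\nu^2}M(\Sigma+\gamma)^{-1}.$$

Off that event, the conditional mean square error in $\mathcal H$ is $\lesssim1+(M\gamma^2)^{-1}\lesssim M$. Hence, by (C.1), every bounded operator $F$ from $\mathcal F$ to a Hilbert space satisfies

$$\mathbb E\|F(\hat\tau_\gamma-TL)\|^2\lesssim\gamma\|F\|^2+\frac1M\|FU(\Sigma+\gamma)^{-1/2}\|_{HS}^2. \tag{C.4}$$

With $F=I$, (C.1) and (C.2) give the bound $\gamma+\gamma^{-N/(s-2)}/M$. This proves the upper bound in (21).

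With $F=\Lambda_R$, use (19) and the bound $\|U(\Sigma+\gamma)^{-1/2}\|\lesssim1$ from (C.1). For the stated $R$ and $\gamma$,

$$\mathbb E\|\Lambda_R\hat\tau_\gamma-\Lambda TL\|^2\lesssim R^{-2s}+\gamma+R^\kappa/M\lesssim R^{-2s}.$$

By (1) and (7), $\Lambda T$ is bounded on $H^s$. So $\mathcal K$ is convex and weakly compact in $H^s$, and hence closed in $L^2$. Projection onto $\mathcal K$ does not increase the $L^2$ error and leaves a bounded $H^s$ error. Interpolation and Jensen's inequality give $\mathbb E\|\hat L-\Lambda TL\|_{H^u}^2\lesssim R^{-2(s-u)}$. Since $L-\Lambda TL$ is null, the upper bound in (20) follows.

*Step 3: Two families of alternatives.* Fix a cube $D$ of side $d$ and a smooth cutoff $\chi$ equal to one on $D$. The cutoff is compactly supported in $Q$, or in $(0,1)^N$ for the torus. Let $\Pi^\perp$ be the orthogonal projection of $L^2(V)$ onto the complement of the affine functions, and define

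$$[L]_u=\|\Pi^\perp L\|_{H^u(D)\otimes L^2(V)}.$$

Null Lagrangians are affine in $v$, so $d_u(L,L')\gtrsim[L-L']_u$.

For large $R$, we construct $\psi_1,\dots,\psi_m$ such that $\psi_c=\sum c_j\psi_j$ satisfies, for each $u\ge0$,

$$[\psi_c]_u\asymp\|\psi_c\|_{H^u(X)}\asymp R^u|c|. \tag{C.5}$$

It suffices to check integer $u$. The upper bounds then follow by interpolation. The lower bounds follow by interpolating an integer order $n>u$ between $u$ and $n+1$.

The first family consists of the bumps $R^N\zeta(R(q,v)-j)$, $j\in\mathbb Z^{2N}$, that are supported in $D\times V$. Here $0\ne\zeta\in C_c^\infty((0,1)^{2N})$ is orthogonal in $v$ to the affine functions for every $q$. The supports are disjoint, so scaling gives (C.5) and

$$m\asymp R^{2N},\qquad\|T\psi_c\|\asymp R^2|c|. \tag{C.6}$$

The second family consists of the rounded kinks

$$\chi(q)\cos(\xi\cdot q)\,\rho_\epsilon(\xi\cdot v/|\xi|),\qquad\epsilon=R^{-1/2}.$$

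Here $\xi\in(2\pi/d)\mathbb Z^N$ and $R\le|\xi|\le2R$, with one frequency from each pair $\pm\xi$. Different frequencies are orthogonal on every translate of $D$. Finitely many translates cover the support of $\chi$, and each derivative costs $O(R)$. This gives the upper bounds in (C.5).

For the lower bounds, note that $0\le\rho_\epsilon(t)-|t|\le\epsilon$ and that $|t|$ is not affine on a ball about $0$. Hence $\|\Pi^\perp\rho_\epsilon(\omega\cdot v)\|\gtrsim1$ uniformly in the unit vector $\omega$, and orthogonality on $D$ completes (C.5). The terms of $T\psi_j$ containing $\nabla\chi$ are bounded, so (14) and (15) give

$$m\asymp R^N,\qquad\|T\psi_j\|^2\lesssim\epsilon^{-1}+R^2\epsilon^3+1\lesssim R^{1/2}. \tag{C.7}$$

*Step 4: Lower bounds.* Let $L_*$ be the positive multiple of $|v|^2$ with $\mathcal H_L$ norm $1/2$. For either family, take $f=0$ and

$$L_\vartheta=L_*+\delta\psi_\vartheta,\qquad\vartheta\in\{\pm1\}^m,\qquad\delta^2=c_0R^{-2s}/m .$$

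By (C.5), these lie in the unit ball if $c_0$ is small. The perturbations tend to zero in $H^u$ for $N+2<u<s$, and hence in $C^2$. The inertia is thus uniformly positive definite for large $R$.

If $\vartheta$ and $\vartheta'$ differ only in coordinate $j$, the Kullback-Leibler divergence between the laws of the data is

$$2M\delta^2\nu^{-2}\|T\psi_j\|_{L^2(\mu)}^2\lesssim c_0MR^{-2s-\kappa'}.$$

Here $\kappa'=2N-4$ for the first family and $\kappa'=N-1/2$ for the second, by (C.6) and (C.7). Choose $R=M^{1/(2s+\kappa')}$ and $c_0$ so that the divergence is at most one.

Under this condition, Assouad's lemma [22, Theorem 2.12] states that every estimator of $\vartheta$ has worst-case expected Hamming error $\gtrsim m$. Taking signs shows that every estimator $\hat c$ satisfies

$$\max_\vartheta\mathbb E|\hat c-\delta\vartheta|^2\gtrsim m\delta^2\asymp R^{-2s}.$$

Given $\hat L$, let $\hat c$ minimize $[\hat L-L_*-\psi_c]_u$. The triangle inequality and (C.5) give $R^u|\hat c-\delta\vartheta|\lesssim d_u(\hat L,L_\vartheta)$. The worst-case risk is thus $\gtrsim M^{-2(s-u)/(2s+\kappa')}$, and the larger value of $\kappa'$ proves (20).

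Given $\hat\tau$, use the first family and let $\hat c$ minimize $\|\hat\tau-TL_*-T\psi_c\|_{L^2(\mu)}$. By (17) and (C.6), the worst-case risk is $\gtrsim R^{4-2s}=M^{-(s-2)/(s-2+N)}$. This proves (21). □

*Proof of Corollary 1:* The lower bound above used $f=0$, so it applies to the total force. The regression for joint $n$ replaces $S_x$ by its $n$th component, whose covariance operator satisfies $\Sigma_n\preceq\Sigma$. Thus (C.2) holds for $\Sigma_n$. Let $U$ now map $(L,f)$ to $(TL+f)_n\in L^2(\mu)$, so that (C.1) is an identity. Steps 1 and 2 with $F=I$ apply unchanged, and we sum over $n$. □
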